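\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Jl}{J_{\rm lqg}}
\newcommand{\GK}{G_{\rm K}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf The Price of Separation in Distributed $\mathcal H_2$ Control\\ by Dynamic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much performance is lost by designing the observer separately in distributed $\mathcal H_2$ control. The setting is that of Jiao, Trentelman and Camlibel: identical linear agents in standard form, a connected undirected graph, an observer based protocol with two local gains, and a cost on the output disagreements along the edges. We compare the best cost attainable with the Kalman gain to the best cost attainable with both gains free. For every graph, the worst case of this ratio over all agents is computed exactly from the Laplacian spectrum. No rule that selects the observer gain without knowing the controlled output has a smaller worst case. For chains of $n$ integrators with position measurements, both costs are determined on all graphs, up to factors that do not depend on the graph. On a cycle of $N$ double integrators, the optimal cost per agent has order $N^{3/16}$, against $N^{1/3}$ for the Kalman gain. For $n\ge3$ the orders are $N^{1-1/(2n)}$ and $N^{2-2/(n-1)}$. Worked examples illustrate the results.
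\end{abstract}

\section{Introduction}\label{sec_intro}

Observer based protocols are a standard means of synchronizing linear agents that measure only relative outputs, see e.g.\ \cite{TTM,MM}. Such a protocol has two local gains, a feedback gain and an observer gain, and whether it synchronizes can be checked for each gain separately. It is therefore customary to design the gains separately as well.

In \cite{JTC}, Jiao, Trentelman and Camlibel took this approach to distributed $\mathcal H_2$ control, extending the state feedback results of \cite{JTC18}. They proved a separation principle for suboptimal $\mathcal H_2$ control of one system and used it to design protocols with a guaranteed cost. Their observer gain comes from a filter Riccati inequality that involves neither the graph nor the controlled output, and their recommended choice approaches the Kalman gain. The nonconvex problem of optimizing both gains was left aside. Hence it is not known how far a separated design can be from the best protocol of the same form. This is the question of the present paper.

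Several lines of work are related to it. That estimation and control can be coupled in decentralized problems is well known, see e.g.\ \cite{LL}. In \cite{MM}, the variance of networks with observer based protocols was written as a sum over Laplacian eigenvalues, and scaling laws were derived for given gains. In \cite{BJMP}, scaling laws were established for single and double integrators on lattices under static feedback, and in \cite{TMSB} dynamic feedback was considered. In \cite{LFJ}, static gains of vehicle strings were optimized for each string length. For integrator chains of order $n\ge3$, it was shown in \cite{TBS} that every fixed relative state feedback loses stability as the algebraic connectivity tends to zero, so that scaling laws for fixed gains exist only for $n\le2$. To our knowledge, the optimal cost of observer based protocols whose gains are retuned for each graph has not been determined for any $n$.

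Our results concern the protocol and the cost of \cite{JTC}, on connected undirected graphs and under the usual regularity assumptions of $\mathcal H_2$ control. They are as follows.
\begin{enumerate}[1)]
\item For every graph, we find the exact worst case factor that is lost by fixing the Kalman gain and optimizing only the feedback gain. It exceeds $1$ unless all nonzero Laplacian eigenvalues coincide, and it has order $N^2$ on a cycle. Every other rule that ignores the controlled output loses at least this factor in the worst case (Theorem \ref{thm_price}).
\item For integrator chains of every order with position measurements, we find the optimal cost for a fixed observer gain (Theorem \ref{thm_fixed}) and for jointly optimized gains (Theorem \ref{thm_joint}). The upper and lower bounds match on all graphs, up to factors independent of the graph, and the upper bounds are attained by explicit gains. The two costs obey different power laws. The better law is attained by an observer that is made slower as the graph becomes worse conditioned.
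\end{enumerate}

Section \ref{sec_pre} collects notation and facts on graphs and polynomials, and Section \ref{sec_prob} states the problem. In Section \ref{sec_single} we study a single system whose gains differ from the optimal ones. These results are applied to networks in Section \ref{sec_mas}. Section \ref{sec_ex} contains examples, and Section \ref{sec_con} gives conclusions.

\section{Preliminaries}\label{sec_pre}

\subsection{Notation}
The $\mathcal H_2$ norm is denoted by $\|\cdot\|$, and $e_1,\ldots,e_n$ is the standard basis of $\mathbb R^n$. The coefficient of $s^k$ in a polynomial $v$ is written $v_k$. A polynomial or matrix is Hurwitz if all its roots or eigenvalues lie in the open left half plane. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $C$ may depend on the agent, and on the observer gain when that gain is declared fixed. It never depends on the graph.

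\subsection{Graph Theory}
All graphs are simple, undirected, weighted and connected, with $N\ge2$ nodes and edge weights $a_{ij}$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$. We use the weighted average
\[
\av{h(\lambda)}:=\frac{1}{\tr L}\sum_{i=2}^N\lambda_i\,h(\lambda_i)
\]
and the condition numbers
\begin{equation}\label{kappas}
\kappa_1:=\av{\lambda}\av{\lambda^{-1}},\qquad
\kappa_2:=\av{\lambda}\av{\lambda^{-2}}^{1/2},\qquad
\kappa:=\av{\lambda}/\lambda_2 .
\end{equation}
They satisfy $1\le\kappa_1\le\kappa_2\le\kappa$. For $n\ge3$ we put $\kappa_n:=\kappa$. Finally, let
\begin{equation}\label{rho}
\psi(t):=\frac{t^2}{2t-1}\quad(t>\tfrac12),\qquad
\rho:=\min_{c>1/(2\lambda_2)}\av{\psi(c\lambda)} .
\end{equation}
Since $\psi\ge1$, with equality only at $t=1$, we have $\rho=1$ if and only if $\lambda_2=\lambda_N$. From $\psi(t)=\frac t2+\frac14+\frac1{4(2t-1)}$ we get
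\begin{equation}\label{rhobounds}
\tfrac14(1+\kappa)\le\rho\le\tfrac14(1+\sqrt\kappa)^2,
\end{equation}
where the upper bound uses $c=(1+\kappa^{-1/2})/(2\lambda_2)$.

\subsection{Hurwitz Polynomials}
The following facts are classical. The second is a quantitative form of Hermite's stability criterion, and we include its short proof.

\begin{lem}\label{lem_hur}
Let $\delta$ be a real monic Hurwitz polynomial of degree $m\ge2$.
\begin{enumerate}[(i)]
\item The coefficients of $\delta$ are positive, and $\delta_k/\delta_{k+2}$ is nondecreasing in $k=0,\ldots,m-2$.
\item For every real polynomial $v$ of degree less than $m$ and $k\in\{0,1,m-1\}$,
\[
\|v/\delta\|^2\ge\frac{v_k^2}{2\delta_k\delta_{k+1}} .
\]
\end{enumerate}
\end{lem}
\begin{proof}
The monotonicity in (i) says that $\delta_{k+1}\delta_{k+2}-\delta_k\delta_{k+3}\ge0$. These numbers are minors of the Hurwitz matrix of $\delta$, and all minors of that matrix are nonnegative \cite{Asner}.

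For (ii), consider the polynomial
\[
H(s,t)=\frac{\delta(s)\delta(t)-\delta(-s)\delta(-t)}{s+t}=\sum_{k=0}^{m-1}H_k(s)\,t^k .
\]
Let $t>0$. The inner product with $1/(s+t)$ evaluates an $\mathcal H_2$ function at $t$ and annihilates the antistable function $v(s)/\delta(-s)$. Hence the inner product of $v/\delta$ with $H(\cdot,t)/\delta$ is $v(t)$, and that with $H_k/\delta$ is $v_k$. In particular $\|H_k/\delta\|^2=H_{kk}$, the coefficient of $s^kt^k$ in $H$. By the Cauchy--Schwarz inequality, $v_k^2\le H_{kk}\|v/\delta\|^2$. Comparing coefficients gives $H_{00}=2\delta_0\delta_1$, $H_{11}=2(\delta_1\delta_2-\delta_0\delta_3)$ and $H_{m-1,m-1}=2\delta_{m-1}\delta_m$.
\end{proof}

For $m=2$ we will also use the exact formula
\begin{equation}\label{second}
\|v/\delta\|^2=\frac{v_1^2\delta_0+v_0^2}{2\delta_0\delta_1}.
\end{equation}

\section{Problem Formulation}\label{sec_prob}

The agents are
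\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad y_i=C_1x_i+D_1d_i,\qquad z_i=C_2x_i+D_2u_i,
\end{equation}
with $x_i\in\mathbb R^n$. As in \cite{JTC}, $(A,B)$ is stabilizable, $(C_1,A)$ is detectable, and
\[
D_1E^\top=0,\qquad D_2^\top C_2=0,\qquad D_1D_1^\top=I,\qquad D_2^\top D_2=I .
\]
We also assume that every imaginary eigenvalue of $A$ is controllable for $(A,E)$ and observable for $(C_2,A)$. Then the Riccati equations
\begin{equation}\label{are}
A^\top P+PA-PBB^\top P+C_2^\top C_2=0,\qquad
AQ+QA^\top-QC_1^\top C_1Q+EE^\top=0
\end{equation}
have stabilizing solutions $P,Q\ge0$. The Kalman gain is $\GK=QC_1^\top$, and the smallest squared $\mathcal H_2$ norm that a stabilizing controller achieves for one agent is
\[
\Jl=\tr(C_2QC_2^\top)+\tr(\GK^\top P\GK),
\]
see \cite[Chapter 14]{ZDG}. An agent is called \emph{admissible} if these assumptions hold and $\Jl>0$.

The protocol of \cite{TTM,JTC} is
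\begin{equation}\label{protocol}
\dot w_i=Aw_i+B\sum_{j=1}^Na_{ij}(u_i-u_j)+G\Big(\sum_{j=1}^Na_{ij}(y_i-y_j)-C_1w_i\Big),\qquad u_i=Fw_i .
\end{equation}
It synchronizes the network if, without disturbances, all differences $x_i-x_j$ and $w_i-w_j$ tend to zero. Its cost $J(F,G)$ is then the squared $\mathcal H_2$ norm from $(d_1,\ldots,d_N)$ to the vector of disagreements $\sqrt{a_{ij}}(z_i-z_j)$, $i<j$. Otherwise we put $J(F,G)=\infty$. Define
\[
J_G:=\inf_F\frac{J(F,G)}{\tr L},\qquad J_*:=\inf_GJ_G .
\]
Thus $J_G/J_*$ is the factor that is lost by committing to $G$, even if $F$ is afterwards chosen optimally.

\begin{defn}
For a given graph, a separation rule is a map that assigns an observer gain $G$ to the data $(A,B,C_1,D_1,E)$. Its price is the supremum of $J_G/J_*$ over all admissible agents.
\end{defn}

A separation rule may thus use everything except the controlled output. The Kalman rule $G=\GK$ is an example.

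\begin{prob}\label{prob1}
For each graph, find the price of the Kalman rule and the smallest price of any separation rule. For chains of integrators, find how $J_{\GK}$ and $J_*$ depend on the graph.
\end{prob}

The network will reduce to copies of one agent with differently scaled feedback gains, so we first study a single system.

\section{$\mathcal H_2$ Performance of Observer Based Controllers for Linear Systems}\label{sec_single}

Consider one admissible agent with the controller
\[
\dot w=Aw+Bu+G(y-C_1w),\qquad u=Kw .
\]
Let $J_s(K,G)$ be the squared $\mathcal H_2$ norm from $d$ to $z$ if $A+BK$ and $A-GC_1$ are Hurwitz, and $\infty$ otherwise. Our first lemma is a cost version of the classical gain margin of the linear quadratic regulator \cite{SA}.

\begin{lem}\label{lem_margin}
For all $t>\frac12$ we have $J_s(-tB^\top P,\GK)\le\psi(t)\Jl$.
\end{lem}
\begin{proof}
With $A_t=A-tBB^\top P$, the first equation in \eqref{are} becomes
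\begin{equation}\label{lyap}
A_t^\top P+PA_t+C_2^\top C_2+(2t-1)PBB^\top P=0 .
\end{equation}
If $A_tv=sv$ with $\operatorname{Re}s\ge0$, then \eqref{lyap} gives $B^\top Pv=0$. Hence $A_1v=sv$ and $v=0$. So $A_t$ is Hurwitz.

For $G=\GK$, the closed loop controllability Gramian in the coordinates $(w,w-x)$ is block diagonal with second block $Q$; this is the computation in the proof of \cite[Lemma 3]{JTC}, with equalities. Therefore the cost equals $\tr(C_2QC_2^\top)+\tr(\GK^\top X\GK)$, where
\[
A_t^\top X+XA_t+C_2^\top C_2+t^2PBB^\top P=0 .
\]
Multiplying \eqref{lyap} by $\psi(t)\ge1$ and comparing gives $X\le\psi(t)P$, and the claim follows.
\end{proof}

Next, let $A$ be the companion matrix of a monic polynomial $\chi$, with $B=e_n$ and $C_1=e_1^\top$, so that $C_1(sI-A)^{-1}B=1/\chi$. We speak of \emph{unit weights} if $EE^\top=BB^\top$ and $C_2^\top C_2=C_1^\top C_1$. Put
\[
\alpha=\det(sI-A-BK),\qquad\beta=\det(sI-A+GC_1).
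\]
The controller has transfer function $-q/p$, where $p=\det(sI-A-BK+GC_1)$, $\deg q<n$ and $q_{n-1}=-KG$. The closed loop characteristic polynomial is
\begin{equation}\label{delta}
\delta=\alpha\beta=\chi p+q,
\end{equation}
so $p$ and $q$ are the quotient and the remainder of $\delta$ on division by $\chi$. For unit weights, the four closed loop transfer functions give
\begin{equation}\label{four}
J_s=V+2\|q/\delta\|^2+U,\qquad V:=\|p/\delta\|^2,\qquad U:=\|\chi q/\delta\|^2 .
\end{equation}
Here $V$ measures the effect of the process disturbance on the position $C_1x$, and $U$ the effect of the measurement noise on the input.

The agent is a \emph{chain of $n$ integrators} if $\chi=s^n$. Then $K=-(\alpha_0,\ldots,\alpha_{n-1})$ and $G=(\beta_{n-1},\ldots,\beta_0)^\top$. For such agents the weights affect only constants.

\begin{lem}\label{lem_weights}
For a chain of integrators with unit weights and all stabilizing $K,G$,
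\begin{equation}\label{UV}
U+V\le J_s\le2+5(U+V).
\end{equation}
If $J_s'$ is the cost for any other admissible weights, then $J_s'\asymp J_s$, uniformly in $K$ and $G$.
\end{lem}
\begin{proof}
At $s=\ii\omega$ we have $|q/\delta|\le1+|p/\delta|$ for $|\omega|\le1$ by \eqref{delta}, and $|q/\delta|\le|s^nq/\delta|$ for $|\omega|\ge1$. Hence $\|q/\delta\|^2\le2/\pi+2V+U$, which gives \eqref{UV}.

Let $\Phi$ be the closed loop transfer matrix from signals added to $\dot x$ and $y$ to the pair $(x,u)$. Then $J_s'=\|\operatorname{diag}(C_2,1)\,\Phi\operatorname{diag}(E,1)\|^2\lesssim\|\Phi\|^2$. For the converse we use the standard identities
\[
\begin{pmatrix}sI-A&-B\end{pmatrix}\Phi=\begin{pmatrix}I&0\end{pmatrix},\qquad
\Phi\begin{pmatrix}sI-A\\-C_1\end{pmatrix}=\begin{pmatrix}I\\0\end{pmatrix}.
\]
Since $0$ is the only eigenvalue of $A$, admissibility provides $Y$ and $Z$ such that $A+YC_2$ and $A+EZ$ are Hurwitz. By the first identity, the block rows $\Phi_x,\Phi_u$ of $\Phi$ satisfy
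\[
\Phi_x=(sI-A-YC_2)^{-1}\big(\begin{pmatrix}I&0\end{pmatrix}+B\Phi_u-YC_2\Phi_x\big).
\]
Thus $\|\Phi\operatorname{diag}(E,1)\|^2\lesssim1+J_s'$. In the same way, the second identity and $Z$ give $\|\Phi\|^2\lesssim1+\|\Phi\operatorname{diag}(E,1)\|^2$. As $J_s'\ge\Jl>0$, we obtain $J_s'\asymp1+\|\Phi\|^2$, and $\Phi$ does not depend on the weights.
\end{proof}

The next lemma supplies feedback gains that tolerate a wide range of scalings. For $n\geq4$ it uses lightly damped poles on purpose.

\begin{lem}\label{lem_design}
Consider a chain of $n$ integrators, and fix $G$ such that $\beta$ is Hurwitz.
\begin{enumerate}[(i)]
\item If $n=1$ and $\alpha=s+t$ with $t>0$, then $V\lesssim1+t^{-1}$ and $U\lesssim t$.
\item If $n\ge2$, then for each $\eta\in(0,1]$ there is a real polynomial $\varphi_\eta$ of degree $n-1$ such that, for all $t\ge\eta$, the polynomial $\alpha=s^n+t\varphi_\eta$ is Hurwitz and
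\[
V\lesssim(1+t^{-2})\,\eta^{2-n},\qquad U\lesssim t+\eta^{2-n}.
\]
\end{enumerate}
The constants do not depend on $t$ or $\eta$.
\end{lem}
\begin{proof}
(i) Here $p/\delta=\frac1{s+t}+\frac t{s+t}\frac1\beta$ and $sq/\delta=\frac t{s+t}\frac{\beta_0s}\beta$, which gives both bounds.

(ii) Choose distinct real numbers $\nu_1,\ldots,\nu_{n-1}$ that form a set symmetric about $0$. Then
\[
\frac{s^n}{\prod_l(s-\ii\nu_l)}=s+\sum_l\frac{b_l}{s-\ii\nu_l},\qquad
b_l=-\frac{\nu_l^n}{\prod_{k\ne l}(\nu_l-\nu_k)}\in\mathbb R .
\]
After shrinking all $\nu_l$ by a common factor we have $|b_l|\le\frac12$. Put
\[
s_l=\ii\sqrt\eta\,\nu_l,\qquad S=\prod_l(s-s_l),\qquad\varphi_\eta=S+S' .
\]
For $t\ge\eta$ we obtain
\begin{equation}\label{foster}
\frac\alpha S=s+t+\sum_l\frac{\mu_l}{s-s_l},\qquad\mu_l=t+\eta b_l\ge\frac t2 .
\end{equation}
The right hand side has positive real part when $\operatorname{Re}s\ge0$ and $s$ is not one of the $s_l$. Also $\alpha(s_l)=\mu_lS'(s_l)\ne0$. Hence $\alpha$ is Hurwitz.

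Now consider the complex system
\[
\dot\xi_0=-t\xi_0-\sum_l\sqrt{\mu_l}\,\xi_l+d,\qquad\dot\xi_l=s_l\xi_l+\sqrt{\mu_l}\,\xi_0 .
\]
By \eqref{foster}, its characteristic polynomial is $\alpha$, and the transfer functions from $d$ to $\xi_0$ and $\xi_l$ are $S/\alpha$ and $\sqrt{\mu_l}\,S/((s-s_l)\alpha)$. The state matrix is skew-Hermitian apart from the entry $-t$, so the controllability Gramian is $I/(2t)$. These transfer functions are therefore orthogonal, each with squared norm $1/(2t)$. Expanding $v/S$ in partial fractions gives, for $\deg v<n$,
\[
\|v/\alpha\|^2=\frac1{2t}\Big(v_{n-1}^2+\sum_l\frac{|v(s_l)|^2}{\mu_l|S'(s_l)|^2}\Big).
\]
Since $|S'(s_l)|^2\asymp\eta^{n-2}$, it follows that $\|1/\alpha\|^2\lesssim t^{-2}\eta^{2-n}$, and that $\|v/\alpha\|^2\lesssim t^{-1}+t^{-2}\eta^{2-n}$ if $v$ has bounded coefficients.

Finally, write $\varphi_\eta\beta=s^n\hat p+\hat q$. The polynomials $\hat p,\hat q$ have degree less than $n$ and coefficients bounded uniformly in $\eta$. By \eqref{delta},
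\[
\frac p\delta=\Big(1+t\frac{\hat p}\beta\Big)\frac1\alpha,\qquad
\frac{s^nq}\delta=t\,\frac{s^n}\beta\,\frac{\hat q}\alpha .
\]
The functions $\hat p/\beta$ and $s^n/\beta$ are uniformly bounded on the imaginary axis, which gives the stated bounds.
\end{proof}

\section{The Price of Separation for Multi-Agent Systems}\label{sec_mas}

We now turn to Problem \ref{prob1}. The starting point is the following decomposition, restated in our notation.

\begin{prop}[{\cite[Lemma 5]{JTC}}]\label{prop_dec}
The protocol \eqref{protocol} synchronizes the network if and only if $A-GC_1$ and $A+\lambda_iBF$, $i=2,\ldots,N$, are Hurwitz. Moreover,
\[
J(F,G)/\tr L=\av{J_s(\lambda F,G)} .
\]
\end{prop}

In particular $J_*\ge\Jl$. A scaling of $L$ can be absorbed in $F$, so it changes none of $J_G$, $J_*$, $\rho$ and the numbers \eqref{kappas}. In the proofs of this section we therefore assume that $\av\lambda=1$.

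\subsection{Arbitrary Agents}

\begin{thm}\label{thm_price}
Let a connected undirected graph be given, with $\rho$ as in \eqref{rho}.
\begin{enumerate}[(i)]
\item Every admissible agent satisfies $J_{\GK}\le\rho\Jl\le\rho J_*$.
\item For every separation rule, the supremum of $J_G/J_*$ over admissible agents with $n=1$ is at least $\rho$.
\end{enumerate}
Hence the Kalman rule has price exactly $\rho$, and no separation rule has a smaller price.
\end{thm}
\begin{proof}
(i) Take $F=-cB^\top P$, where $c$ attains the minimum in \eqref{rho}, and apply Lemma \ref{lem_margin} and Proposition \ref{prop_dec}.

(ii) For $\sigma,\tau\ge0$ consider the admissible agent
\begin{equation}\label{scalar}
A=B=C_1=1,\quad E=(\sqrt\sigma\ \ 0),\quad D_1=(0\ \ 1),\quad C_2=(\sqrt\tau\ \ 0)^\top,\quad D_2=(0\ \ 1)^\top .
\end{equation}
The gains $K=-k$ and $G=g$ are stabilizing if and only if $a:=k-1$ and $b:=g-1$ are positive. With $d=(d',d'')$, the closed loop is
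\[
x=\frac{(s+a+b+1)\sqrt\sigma\,d'-kg\,d''}{(s+a)(s+b)},\qquad
u=-kg\,\frac{\sqrt\sigma\,d'+(s-1)d''}{(s+a)(s+b)} .
\]
So \eqref{second} gives
\begin{equation}\label{scalarcost}
J_s(-k,g)=\frac{\sigma\tau\big(ab+(a+b+1)^2\big)+k^2g^2(\sigma+\tau+1+ab)}{2ab(a+b)} .
\end{equation}
A separation rule selects $g=g(\sigma)$ independently of $\tau$. We may assume $g(\sigma)>1$, since otherwise $J_G=\infty$. Let $\sigma$ run through the positive integers. There are two cases.

Suppose first that $g(\sigma)$ is bounded, and take $\tau=\sigma$. By \eqref{scalarcost}, $J_s\ge\sigma^2/(2b)$ for every $k$. On the other hand, the gains $F=-\sqrt\sigma$ and $G=\sqrt\sigma$ have cost $O(\sigma^{3/2})$ as $\sigma\to\infty$. Thus $J_G/J_*\to\infty$.

Suppose next that $g(\sigma)\to\infty$ along a subsequence, and take $\tau=0$. Put $\theta=k^2/(2a)=2\psi(k/2)$. Since $a\le2\theta$, we have for every $T>0$
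\[
\frac{J_s(-k,g)}\sigma\ge\frac{\theta b}{a+b}\ge\frac\theta{1+2\theta/b}\ge\frac{\min\{\theta,T\}}{1+2T/b}.
\]
Take $T=2\rho\tr L/\lambda_2$ and $k=-\lambda F$, for any synchronizing $F$. Then $\av{\min\{\theta,T\}}\ge2\rho$. Indeed, this follows from \eqref{rho} if $\theta\le T$ at all eigenvalues, and otherwise a single term of the average is at least $2\rho$. Hence
\begin{equation}\label{scalarlower}
J_G\ge\frac{2\rho\sigma}{1+2T/b}.
\end{equation}
For comparison, take $G=2$ and $F=-\sqrt\sigma$. By \eqref{scalarcost},
\begin{equation}\label{swap}
J_s(-k,2)=2k+2(\sigma+1)\frac k{k-1},
\end{equation}
and with $k=\lambda\sqrt\sigma$ this gives $J_*\le(2+o(1))\sigma$. Together with \eqref{scalarlower}, this shows that $\liminf J_G/J_*\ge\rho$ along the subsequence.
\end{proof}

\begin{rem}
The cost \eqref{scalarcost} is symmetric in $k$ and $g$. This reflects the known fact that the closed loop poles of a compensator can be divided between regulator and observer in several ways \cite{BF}. The network breaks the symmetry, because only $F$ is multiplied by $\lambda$. For $\tau=0$ and large $\sigma$, the optimal loop has a slow pole, to which the cost is sensitive, and a fast pole, to which it is not. The Kalman rule gives the fast pole to the observer and exposes the slow one to the graph. The competing design does the opposite.

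For the agent \eqref{scalar}, every observer gain allowed by the Riccati inequality of \cite{JTC} satisfies $g>1+\sqrt{1+\sigma}$. By \eqref{scalarlower}, optimizing over all solutions of that inequality does not bring the worst case below $\rho$.
\end{rem}

\subsection{Chains of Integrators}

The extremal agents above depend on the graph. We now fix the agent to be a chain of integrators and let the graph vary. Write $F=-(f_0,\ldots,f_{n-1})$. At the eigenvalue $\lambda$ we then have
\[
\alpha=s^n+\lambda\sum_{k=0}^{n-1}f_ks^k,\qquad\delta=\alpha\beta,\qquad
\delta_{n-1}=\lambda c,\qquad\delta_{2n-1}=\lambda f_{n-1}+\beta_{n-1},
\]
where from now on $c:=-FG=\sum_{k=0}^{n-1}f_k\beta_{n-1-k}$. The next lemma collects the constraints that every synchronizing protocol must meet.

\begin{lem}\label{lem_nec}
Consider a chain of $n$ integrators with unit weights, and let $\av\lambda=1$. Suppose that $M:=J(F,G)/\tr L$ is finite. Then all $f_k$ and $\beta_k$ are positive, and
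\begin{align}
c^2/(f_{n-1}+\beta_{n-1})&\le2M,\label{nec1}\\
\av{\delta_n^2/(\delta_0\delta_1)}&\le2M,\label{nec2}\\
f_k/f_{k+2}&\le f_{n-2}/\kappa\qquad(0\le k\le n-3).\label{nec3}
\end{align}
\end{lem}
\begin{proof}
Positivity and \eqref{nec3} follow from Lemma \ref{lem_hur}(i) at $\lambda=\lambda_2=1/\kappa$; for $n=1$ positivity is immediate. Lemma \ref{lem_hur}(ii) with $k=2n-1$ gives $2U\ge\lambda^2c^2/(\lambda f_{n-1}+\beta_{n-1})$. This function of $\lambda>0$ is convex, so Jensen's inequality gives \eqref{nec1}. Since $p_0=\delta_n$, Lemma \ref{lem_hur}(ii) with $k=0$ gives $2V\ge\delta_n^2/(\delta_0\delta_1)$, and hence \eqref{nec2}.
\end{proof}

We first treat observer gains that do not depend on the graph, such as $\GK$.

\begin{thm}\label{thm_fixed}
Let the agent be an admissible chain of $n$ integrators, and fix $G$ such that $A-GC_1$ is Hurwitz. Then, uniformly over all connected undirected graphs,
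\[
J_G\asymp
\begin{cases}
\kappa_1^{1/2}, & n=1,\\[2pt]
\kappa^{\frac{n-2}{n-1}}+\big(\kappa_2^2\,\kappa^{n-2}\big)^{\frac1{n+1}}, & n\ge2 .
\end{cases}
\]
\end{thm}
\begin{proof}
By Lemma \ref{lem_weights} we may take unit weights.

\emph{Upper bound.} Let $0<f\le\kappa$. For $n=1$ take $f_0=f$. For $n\ge2$ take $\sum_kf_ks^k=f\varphi_\eta$ with $\eta=f/\kappa$. Then $t=\lambda f\ge f/\kappa$ at all nonzero eigenvalues, and Lemma \ref{lem_design} gives
\begin{equation}\label{tradeoff}
\begin{aligned}
\av V&\lesssim1+\kappa_1/f, &\av U&\lesssim f &&(n=1),\\
\av V&\lesssim(1+\kappa_2^2/f^2)(\kappa/f)^{n-2},\quad &\av U&\lesssim f+(\kappa/f)^{n-2} &&(n\ge2).
\end{aligned}
\end{equation}
For $n=1$ choose $f=\kappa_1^{1/2}$. For $n\ge2$ choose $f$ as the larger of the two terms in the statement. Then $1\le f\le\kappa$ and $\av{U+V}\lesssim f$, so $J_G\lesssim f$ by \eqref{UV}.

\emph{Lower bound.} Let $F$ be synchronizing, let $M$ be as in Lemma \ref{lem_nec}, and put $f=\max_kf_k$. Since $\beta$ is fixed, $c\gtrsim f$. As $M\ge\Jl$, inequality \eqref{nec1} gives $f\lesssim M$. For $n=1$ we have $\delta_1/\delta_0\ge1/(\lambda f)$, so \eqref{nec2} gives $M^2\gtrsim\kappa_1$.

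Let $n\ge2$ and $\eta=f/\kappa$. By \eqref{nec3}, $f_k\le\eta f_{k+2}$ for $k\le n-3$. With $l=\lfloor(n-1)/2\rfloor$, and since $0\le n-2\le2l$, this yields
\[
f_0f_1\le\eta^{n-2}f_{n-2}f_{n-1}\le\eta^{n-2}f^2,\qquad
f_0^2\le\min\{1,\eta^{2l}\}f^2\le\eta^{n-2}f^2 .
\]
Consequently
\[
\delta_0\delta_1=\lambda^2f_0\beta_0(f_0\beta_1+f_1\beta_0)\lesssim\lambda^2f^2\eta^{n-2},\qquad
\delta_n=\beta_0+\lambda\sum_{k=0}^{n-1}f_k\beta_{n-k}\gtrsim1+\lambda f .
\]
Now \eqref{nec2} gives $M\gtrsim(1+\kappa_2^2/f^2)(\kappa/f)^{n-2}$. Using $f\lesssim M$, we conclude that $M^{n-1}\gtrsim\kappa^{n-2}$ and $M^{n+1}\gtrsim\kappa_2^2\kappa^{n-2}$.
\end{proof}

When $G$ is free, the lower bound must cover observers with poles on arbitrary time scales and with arbitrary damping. Nevertheless, the answer takes a simpler form.

\begin{thm}\label{thm_joint}
Let the agent be an admissible chain of $n$ integrators. Then, uniformly over all connected undirected graphs,
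\[
J_*\asymp\kappa_n^{\frac{2n-1}{4n}} .
\]
This order is attained with all observer poles at $-\kappa_n^{-1/(4n)}$. For unit weights, the lower bound holds with the constant $\frac14$ for every $n$.
\end{thm}
\begin{proof}
Again we may take unit weights.

\emph{Upper bound.} Start with $\beta=(s+1)^n$ and $f=\kappa_n$ in \eqref{tradeoff}. This gives $\av V\lesssim1$ and $\av U\lesssim\kappa_n$. Now replace $f_k$ by $\varepsilon^{n-k}f_k$ and $\beta_k$ by $\varepsilon^{n-k}\beta_k$, where $\varepsilon>0$. Then $\delta(s)$, $p(s)$ and $q(s)$ become $\varepsilon^{2n}\delta(s/\varepsilon)$, $\varepsilon^np(s/\varepsilon)$ and $\varepsilon^{2n}q(s/\varepsilon)$. Stability is preserved, $V$ is multiplied by $\varepsilon^{1-2n}$, and $U$ is multiplied by $\varepsilon^{2n+1}$. With $\varepsilon=\kappa_n^{-1/(4n)}$, the bound follows from \eqref{UV}.

\emph{Lower bound.} Let $(F,G)$ be synchronizing, let $M$ be as in Lemma \ref{lem_nec}, and put $\bar M=4M$. We must show that
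\begin{equation}\label{goal}
\bar M^{4n}\ge\kappa_n^{2n-1}.
\end{equation}
Since $\av{\lambda+V/M}\le2$, there is a nonzero eigenvalue $\lambda_*\le2$ at which $V\le2M$. Outside averages, $\delta$ will now refer to this eigenvalue. The function $\lambda c^2/(\lambda f_{n-1}+\beta_{n-1})$ increases with $\lambda$, and by \eqref{nec1} its value at $\lambda=2$ is at most $\bar M$. This gives the first of the inequalities
\begin{equation}\label{three}
\frac{\delta_{n-1}^2}{\lambda_*\delta_{2n-1}}=\frac{c\,\delta_{n-1}}{\delta_{2n-1}}\le\bar M,\qquad
\frac{\delta_n^2}{\delta_0\delta_1}\le\bar M,\qquad
\frac{\delta_{n+1}^2}{\delta_1\delta_2}\le\bar M .
\end{equation}
The other two are Lemma \ref{lem_hur}(ii) for $v=p$ and $k=0,1$.

Put $h_k=\delta_k\delta_{k+1}$ and $r_k=h_k/h_{k+1}=\delta_k/\delta_{k+2}$. By Lemma \ref{lem_hur}(i), $r_0\le r_1\le\cdots\le r_{2n-2}$. The product of the last two inequalities in \eqref{three} gives
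\begin{equation}\label{bandwidth}
\bar M^{-2}\le\frac{h_0h_1}{h_n^2}=r_0(r_1\cdots r_{n-1})^2\le r_{n-1}^{2n-1}.
\end{equation}
Hence \eqref{goal} follows whenever
\begin{equation}\label{key}
\bar M^2\ge\kappa_nr_{n-1}.
\end{equation}
We prove \eqref{key} for $n\ge2$, and prove \eqref{goal} directly for $n=1$.

\emph{Case $n\ge3$.} The product of the first two inequalities in \eqref{three} gives
\[
\bar M^2\ge\frac{\delta_{2n-2}}{\lambda_*}\,\frac{h_{n-1}^2}{h_0h_{2n-2}}
=\frac{\delta_{2n-2}}{\lambda_*}\,\frac{r_{n-1}\cdots r_{2n-3}}{r_0\cdots r_{n-2}}
\ge\frac{\delta_{2n-2}}{\lambda_*}\,\frac{r_{n-1}}{r_0}.
\]
From $\delta=\alpha\beta$ we have $\delta_{2n-2}\ge\lambda_*f_{n-2}$, $\delta_0=\lambda_*f_0\beta_0$ and $\delta_2\ge\lambda_*f_2\beta_0$. Thus $r_0\le f_0/f_2\le f_{n-2}/\kappa$ by \eqref{nec3}, and \eqref{key} follows.

\emph{Case $n=2$.} At every eigenvalue, $\delta_0=\lambda f_0\beta_0$, $\delta_1=\lambda c$ and $\delta_2^2\ge\beta_0^2+\lambda^2f_0^2$. So \eqref{nec2} gives
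\[
2M\ge\frac1c\Big(\frac{\kappa_2^2\beta_0}{f_0}+\frac{f_0}{\beta_0}\Big)\ge\frac{2\kappa_2}c .
\]
The first inequality in \eqref{three} reads $cr_1\le\bar M$, and \eqref{key} follows.

\emph{Case $n=1$.} Here $c=f_0\beta_0$, and \eqref{nec2} gives $2M\ge1/\beta_0+\kappa_1/f_0\ge2(\kappa_1/c)^{1/2}$. The product of the first two inequalities in \eqref{three} is $c\le\bar M^2$. Therefore $\kappa_1\le M^2c\le\bar M^4$, which is \eqref{goal}.
\end{proof}

\begin{rem}
By Theorems \ref{thm_fixed} and \ref{thm_joint}, the ratio $J_{\GK}/J_*$ has order $\kappa_1^{1/4}$ for $n=1$, order $\kappa_2^{7/24}$ for $n=2$, and at least order $\kappa^{1/(4n)}$ for $n\ge3$. So, for a chain of integrators on any family of graphs, the Kalman gain is within a constant factor of optimal if and only if $J_*$ itself is bounded on that family. The observer gain in Theorem \ref{thm_joint} uses only $\kappa_n$. For these agents, the growing loss is thus caused by ignoring the graph.
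\end{rem}

\begin{rem}
Consider double integrators with unit weights under the static protocol $u_i=F\sum_ja_{ij}(x_i-x_j)$ of \cite{JTC18}, which measures the full relative state without noise. By \eqref{second}, its cost divided by $\tr L$ is
\[
\frac{\av{\lambda^{-2}}}{2f_0f_1}+\frac{f_0}{2f_1}+\frac{\av\lambda f_1}2,
\]
with minimum $(2\kappa_2)^{1/2}$. This order lies strictly between $J_*\asymp\kappa_2^{3/8}$ and $J_{\GK}\asymp\kappa_2^{2/3}$. For large $\kappa_2$, noisy position feedback through a well chosen observer is therefore better than this noiseless static feedback, while feedback through the Kalman filter is worse.
\end{rem}

\section{Examples}\label{sec_ex}

We first evaluate the results on two families with unit edge weights. The cycle has $\tr L=2N$, $\av\lambda=3$ and
\[
\kappa_1=\frac{3(N-1)}{2N},\qquad\kappa_2^2=\frac{3(N^2-1)}{8N},\qquad\kappa=\frac3{4\sin^2(\pi/N)} .
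\]
By \eqref{rhobounds}, its price of separation is asymptotic to $3N^2/(16\pi^2)$. The star has $\tr L=2N-2$ and $\kappa_1\asymp\kappa_2\asymp\kappa\asymp N$. Theorems \ref{thm_fixed} and \ref{thm_joint} give the following orders for the cost per agent of integrator chains.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc|c}
 &\text{cycle, }n=1&\text{cycle, }n=2&\text{cycle, }n\ge3&\text{star, }n\ge1\\\hline
\text{Kalman gain, best }F&1&N^{1/3}&N^{2-2/(n-1)}&N^{n/(n+1)}\\
\text{best }F\text{ and }G&1&N^{3/16}&N^{1-1/(2n)}&N^{(2n-1)/(4n)}
\end{array}
\]

Next, take the cycle with $N=100$ and the agent \eqref{scalar} with $\sigma=9999$ and $\tau=0$. Then $\kappa>760$, $\GK=101$ and $\Jl=20402$. Formula \eqref{scalarcost} reduces to $J_s(-k,101)=\psi(k/2)\Jl$, so that $J_{\GK}=\rho\Jl>190\,\Jl$. For $G=2$ and $F=-500$ we have $k=500\lambda>1.97$, hence $1/(k-1)<2.04/k$. Since $\av{\lambda^{-1}}=0.495$, formula \eqref{swap} gives a normalized cost below $23041<1.13\,\Jl$. Changing the observer gain thus lowers the best attainable cost by a factor of more than $168$.

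Finally, we show that one fixed agent attains the order $\rho\asymp\kappa$ of Theorem \ref{thm_price} on all graphs. Take the unstable oscillator $\chi=s^2-s+4$ with unit weights, and normalize $\av\lambda=1$. Choose $G=(2,\,-1)^\top$ and $F=-\kappa\,(1,\,2)$. With $t=\kappa\lambda\ge1$ we find
\[
\alpha=s^2+(2t-1)s+4+t,\qquad\beta=s^2+s+1,\qquad p=\beta+t(2s+5),\qquad q=-19t .
\]
Each transfer function in \eqref{four} is $t/\alpha$ times a function bounded on the imaginary axis uniformly in $t$, and $\|t/\alpha\|^2\le\frac12$ by \eqref{second}. Hence $J_*\asymp1$.

On the other hand, the $(1,1)$ entry of the filter equation in \eqref{are} shows that $\GK=(g,\,g^2/2)^\top$ for some $g>0$. A synchronizing gain $F=-(f_0,\,f_1)$ must satisfy $f_1>\kappa$ and $f_0>-4/\lambda_N\ge-4$. So $|F\GK|\gtrsim f_1$ once $\kappa$ is large. Since $\delta_3\le\lambda f_1+g$, Lemma \ref{lem_hur}(ii) and Jensen's inequality give
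\[
\av U\ge\frac{(F\GK)^2}{2(f_1+g)}\gtrsim\kappa .
\]
Together with $\Jl\le J_{\GK}\le\rho\Jl$, this proves $J_{\GK}/J_*\asymp\kappa$.

\section{Conclusion}\label{sec_con}

We have compared separate and joint design of the two gains in the observer based protocol of \cite{JTC}. On each connected undirected graph, the Kalman rule is the best separation rule in the worst case over admissible agents, and it loses exactly the factor $\rho$. For chains of integrators, we have determined the order of the optimal cost on all such graphs, both for a fixed observer gain and for a free one. Whenever the normalized optimal cost grows, a fixed observer gain gives a strictly larger order. The lower bounds are specific to the protocol \eqref{protocol}. Protocols with additional states or agent dependent gains, and directed graphs, are not covered.

\end{document}
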